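# Deep Sets with $L$ Poolings Approximate the Median Arbitrarily Well at Pooled Width $\Theta(M^{1/\lceil L/2\rceil})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much latent dimension is saved by stacking the pooling layers of a Deep Sets model. The target is the median of $M$ numbers in $[0,1]$, to be approximated uniformly and to arbitrary accuracy. The model pools $L$ times, with $N$ channels each time, and may use any continuous maps between poolings. Our main theorem shows that the least sufficient $N$ is $\Theta(M^{1/\lceil L/2\rceil})$, with absolute constants, for all $M$ and $L$. Thus two poolings need linear width, three or four need width of order $\sqrt M$, and with unrestricted depth $\Theta(\log M)$ pooled numbers are necessary and sufficient in total. If the model may branch discontinuously on the pooled values, the answer becomes $\Theta(M^{1/L})$, so continuity costs a factor of two in depth. The same orders hold for every fixed quantile strictly between 0 and 1. The lower bound for continuous models also covers max pooling and attention pooling.

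## 1 Introduction

In a Deep Sets model, the elements of a set interact only through pooled sums. Zaheer et al. [1] showed that every continuous symmetric function of $M$ numbers in $[0,1]$ has the form $\rho(\sum_x\phi(x))$, with a sum in $\mathbb R^{M+1}$. For the hardest functions, dimension $M$ is necessary even for approximation [2, 3].

Two parts of [1] suggest that particular functions can be much cheaper. The first is a list of **examples**, which proposes two-dimensional encoders for the largest and the second largest element. Their dimension depends on neither the set size nor the accuracy. The second is the **equivariant layer**, which returns a pooled vector to every element, so that later sums can depend on earlier ones.

We determine how far these two ideas reach when the list of examples is continued down to the median. Bisection on the value gives error $\varepsilon$ with about $\log(1/\varepsilon)$ sums. Like the examples of [1], however, we want one pooling budget that serves for every $\varepsilon$.

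**Main contributions.** (i) We construct continuous models with $2r-1$ poolings of width at most $3M^{1/r}$ that approximate any order statistic arbitrarily well (Sec. 3). (ii) We prove that for the median even $2r$ poolings need width at least $M^{1/r}/72$ (Sec. 2). So the exponent improves only at every second layer. (iii) We show that this comes from continuity: with discontinuous branching, every layer improves the exponent. (iv) We derive consequences for the total number of pooled channels and for other pooling operations (Sec. 4).

## 2 Pooling Depth and Pooled Width

### 2.1 Problem Definition

An input $X$ is a multiset of $M$ points of $[0,1]$. We write $X_{(k)}$ for its $k$-th largest element and put
$$\kappa=\min(k,\,M+1-k).$$
The median is the case $k=\kappa=\lceil M/2\rceil$.

An **$(L,N)$-network** computes
$$z_\ell=\sum_{x\in X}\phi_\ell(x,z_1,\dots,z_{\ell-1})\in\mathbb R^N,\qquad \ell=1,\dots,L,\tag{1}$$
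and outputs $\rho(z_1,\dots,z_L)$. The maps $\phi_\ell:[0,1]\times\mathbb R^{(\ell-1)N}\to\mathbb R^N$ and $\rho:\mathbb R^{LN}\to\mathbb R$ are continuous and otherwise arbitrary. We call $N$ the **pooled width** and $(z_1,\dots,z_L)$ the **transcript** of $X$.

For $L=1$ this is the invariant model of [1]. It also includes any stack of $L-1$ equivariant layers followed by a final pooling, because the state of an element is always a continuous function of that element and the earlier sums. For the layer $\sigma(\mathbf x\Lambda-\mathbf 1\mathbf 1^{\mathsf T}\mathbf x\Gamma)$ of [1], the pooled width is the rank of $\Gamma$. Conversely, an equivariant stack approximates (1) if every element keeps a copy of $x$ and of the pooled vectors, and pointwise multilayer perceptrons approximate $\phi_\ell$ and $\rho$. Only pooled channels are counted.

**Definition.** $N_L(M,k)$ is the least $N\ge1$ such that, for every $\varepsilon>0$, some $(L,N)$-network is within $\varepsilon$ of $X_{(k)}$ on all inputs of size $M$.

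### 2.2 Structure

**Theorem 1.** *For all $L\geq1$ and $1\le k\le M$,*
$$\tfrac1{36}\,\kappa^{1/\lceil L/2\rceil}\;\le\;N_L(M,k)\;\le\;3\,M^{1/\lceil L/2\rceil}.$$
*In particular, for the median, $N_L=\Theta(M^{1/\lceil L/2\rceil})$ with absolute constants.*

The two sides come from the following statements, proved in Appendices A and B.

**Theorem 2.** *Let $r,N\ge1$ and $M<\lceil N/2\rceil(N+1)^{r-1}$. For every $k$ and every $\varepsilon>0$, some $(2r-1,N)$-network approximates $X_{(k)}$ uniformly within $\varepsilon$.*

**Theorem 3.** *Let $r,N\ge1$ and $\kappa\ge12r(2N+1)^r$. Every $(2r,N)$-network has two inputs with the same transcript whose $k$-th largest elements differ by at least $2\kappa^{-6rN}$. Its uniform error is therefore at least $\kappa^{-6rN}$.*

To deduce Theorem 1, put $r=\lceil L/2\rceil$ and add an unused layer where needed. The width $N=\lfloor2M^{1/r}\rfloor+1\le3M^{1/r}$ satisfies $N^r/2>M$, so Theorem 2 applies. By Theorem 3, any sufficient width satisfies $\kappa<12r(2N+1)^r\le(36N)^r$.

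Next, we isolate the reason for the ceiling. Call a network **gated** if each $\phi_\ell$ need only be continuous in $x$, with arbitrary dependence on the earlier sums, and $\rho$ is arbitrary. Define $N_L^{\rm gate}(M,k)$ accordingly.

**Theorem 4.** *For all $L\ge1$ and $1\le k\le M$,*
$$\tfrac1{24}\,\kappa^{1/L}\le N_L^{\rm gate}(M,k)\le3\,M^{1/L}.$$

These results concern worst-case error in exact real arithmetic. The maps in Theorem 2 become large and steep as $\varepsilon\to0$. The error floor in Theorem 3 is small, and its role is to be independent of the network. The bounds match whenever $\kappa$ is at least a fixed fraction of $M$. We do not claim that they match for extreme ranks.

### 2.3 Related Results

**Multi-pass selection.** Munro and Paterson [5] showed that a comparison-based algorithm making a fixed number $p$ of passes needs, up to logarithmic factors, $M^{1/p}$ stored elements to find the median. Theorem 4 has the same exponent for a different resource. One real sum can hold an arbitrarily fine histogram, so counting stored elements or bits gives no lower bound here.

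**Adaptive continuous measurements.** Krieg, Novak and Ullrich [6] recover a vector in $\mathbb R^m$ to any accuracy from $\lceil\log_2m\rceil+1$ adaptively chosen continuous measurements. Ullrich [7] proved that this is optimal up to one measurement. We borrow from [6] the plan of searching for a grid that suits the input and then reading it in one step. Like [7], we track the genus of a set of surviving inputs. Neither result transfers directly. The measurements of [6] are chosen discontinuously and are not sums, and in that model the median is itself a single admissible measurement.

**Superposition and covering theorems.** Staircase functions with disjoint families of gaps go back to Kolmogorov [8]. The fact that a map to $\mathbb R^d$ has a fiber retaining a $1/(d+1)$ share of the topological complexity of its domain underlies Karasev's central point theorem [9]. We use it as Lemma 5.

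## 3 Deep Sets for Order Statistics

### 3.1 Architecture

The network of Theorem 2 has three components.

- **Reading.** Cut $[0,1]$ into short intervals separated by gaps. If no input point lies in a gap, the sum of one staircase function records the whole histogram. With $N$ staircases whose gaps are disjoint, fewer than $N/2$ points in gaps can be tolerated.
- **Searching.** Prepare many such families of staircases, with all gaps disjoint, and split them into $N+1$ groups. One layer measures how many points lie in the gaps of each group. Keeping a lightly loaded group divides the load bound by about $N+1$.
- **Branching.** Choosing a group is discontinuous. To make the choice continuously, let a threshold $\theta$ sweep across all of $[0,1]$ while the measured load crosses a narrow window. A second layer takes a soft count of the points above $\theta$. If the count is at least $k$ or at most $k-1$, it supplies an exact bit on which to branch. If it lies strictly between, then $X_{(k)}$ is close to $\theta$, and the answer is already known.

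So the branch fails only on inputs for which it is no longer needed. Each search step takes two layers, and the final reading takes one.

Theorem 3 shows that this overhead cannot be removed. Its proof splits the input into a flexible part, formed from the roots of a polynomial, and a block of points that will contain the answer. Two consecutive layers act on the flexible part as a single continuous map to $\mathbb R^{2N}$. They therefore reduce its freedom by a factor of only $2N+1$, rather than $(N+1)^2$. The remaining freedom is used to hide the position of the block and to shift the ranks inside it.

### 3.2 Other Related Works

The closest lower bounds concern one pooling and a specially constructed target. Wagstaff et al. [3] show that latent dimension $M$ is necessary for universal approximation on scalars. Syed, Nambiar and Siegel [4] obtain $d(M-1)$ for points in $\mathbb R^d$. They find a Borsuk–Ulam collision first and choose the rest of the input afterwards, an order that we also follow. Zweig and Bruna [10] prove width separations for analytic models. Wagstaff et al. [2] observed experimentally that the latent dimension needed for the median grows with $M$. The case $r=1$ of Theorem 3 is a worst-case counterpart of that observation.

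For stacked Deep Sets, Bhattacharyya [11] derives lower bounds from communication complexity, for Boolean inputs and noisy sums. Our sums are exact. Dutta, Safran and Valiant [12] approximate the median by ReLU networks with no pooling constraint. Bartunov et al. [13] replace pooling by the solution of an optimization problem, which lies outside (1).

To our knowledge, the tight tradeoff between the number of poolings and their width, its dependence on $\lceil L/2\rceil$, and the separation between continuous and gated networks are new.

## 4 Applications

### 4.1 Total Number of Pooled Channels

With unrestricted depth, the least total number of pooled channels that approximates the median arbitrarily well lies between
$$(2-o(1))\log_3M\qquad\text{and}\qquad 2\lfloor\log_2M\rfloor+3.$$
The upper bound is Theorem 2 with $N=1$. For the lower bound, a network with $W$ channels in total can be run as a $(W,1)$-network. Theorem 3 then forces $M/2<12r\,3^r$ with $r=\lceil W/2\rceil$.

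### 4.2 Max Pooling and Attention Pooling

The error bound of Theorem 3 still holds if some channels use a maximum, as in the max-pooled layer of [1]. Replace each $\max_xg$ by $\lambda^{-1}\log\sum_xe^{\lambda g}$, which uses one sum and differs from it by at most $\lambda^{-1}\log M$. By uniform continuity on compact sets, the outputs converge uniformly as $\lambda\to\infty$. The error bound does not depend on $\lambda$, so it passes to the limit.

Softmax attention from one global query, with $d$-dimensional values, is a ratio of sums and uses $d+1$ channels. Suppose a model communicates only through $J$ such queries in each of $L$ layers, as in attention with inducing points [14]. To approximate the median arbitrarily well, it needs $J(d+1)\ge M^{1/\lceil L/2\rceil}/72$.

### 4.3 Examples

- For the median of $10^6$ numbers, two poolings of width $20{,}000$ cannot reach arbitrary accuracy. Three poolings of width $1{,}414$ can, and so can $41$ poolings of width one.
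- The formula printed in [1] for the second largest element needs a correction. Its decoder $(v-\frac vue^{\alpha v/u})/(u-e^{\alpha v/u})$ simplifies to $v/u$, so it converges to the maximum. Two channels do suffice. Take $\phi(x)=(e^{\alpha x},e^{2\alpha x})$ and $\rho(u,v)=\alpha^{-1}\log\frac{u^2-v}{2u}$. Since $(u^2-v)/2=\sum_{i<j}e^{\alpha(x_i+x_j)}$, the error is at most $2\alpha^{-1}\log M$.

## 5 Summary

We determined, up to absolute constants and at every depth, the pooled width at which continuous Deep Sets models approximate the median arbitrarily well. Stacking lowers the total cost from linear to logarithmic in $M$, but each improvement of the exponent takes two layers. The optimal width for ranks $k=o(M)$ at general depth, and the optimal error below the threshold, are not settled here.

---

# Appendix

We identify a multiset with a sum of unit masses $\delta_x$, so that multisets can be added, subtracted and compared. The size of $X$ is $|X|$. For a finitely supported signed measure $\mu$ and a function $f$, put $f[\mu]=\sum_x\mu(\{x\})f(x)$.

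## A Proof of Theorem 2

Let $1/\varepsilon$ be an integer and put $\operatorname{clip}(t)=\min(1,\max(0,t))$. We build continuous encoders for which equal transcripts imply $|X_{(k)}-Y_{(k)}|<2\varepsilon$, and then a decoder with error below $2\varepsilon$. Since $\varepsilon$ can be taken arbitrarily small, this suffices.

**Gaps and loads.** Consider the pairs $(v,c)$, where $v\in\{0,\dots,N\}^{r-1}$ is a word and $c\in\{1,\dots,N\}$. Inside each interval $((j-1)\varepsilon,j\varepsilon)$, $1\le j\le1/\varepsilon$, choose disjoint closed intervals of positive length, one for each pair. Let $G_{v,c}$ be the union of the intervals assigned to $(v,c)$. Every component of $[0,1]\setminus G_{v,c}$ has length less than $2\varepsilon$.

Choose continuous $g_v:[0,1]\to[0,1]$ with disjoint supports and with $g_v=1$ on $\bigcup_cG_{v,c}$. For a shorter word $u$, let $g_u$ be the sum of $g_v$ over all $v$ that extend $u$. Then
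$$g_\emptyset[X]\le M,\qquad g_u=\sum_{c=0}^Ng_{uc}.$$
Put $\tau_0=M$ and $\tau_s=\tau_{s-1}/(N+1)+\eta$. By the hypothesis on $M$, we can fix $\eta>0$ so that $\tau_{r-1}<\lceil N/2\rceil$.

**Search stages.** Stage $s=1,\dots,r-1$ starts from a word $u$ of length $s-1$ with $g_u[X]\le\tau_{s-1}$. Layer $2s-1$ pools $b_c=g_{uc}[X]$ for $c=1,\dots,N$. Layer $2s$ pools
$$\omega_c=\sum_{x\in X}\operatorname{clip}\Big(\frac{x-\theta_c}{\varepsilon}\Big),\qquad\text{where}\quad \theta_c=-\varepsilon+(1+\varepsilon)\operatorname{clip}\Big(\frac{b_c-\tau_{s-1}/(N+1)}{\eta}\Big).$$
Put $\beta_c=\operatorname{clip}(\omega_c-k+1)$. Three facts hold.

(a) *If $\beta_c=1$, then $b_c<\tau_s$.* Otherwise $\theta_c=1$, so $\omega_c=0$ and $\beta_c=0$.

(b) *If $\beta_c=0$, then $b_c>\tau_{s-1}/(N+1)$.* Otherwise $\theta_c=-\varepsilon$, so $\omega_c=M$ and $\beta_c=1$.

(c) *If $0<\beta_c<1$, then $\theta_c<X_{(k)}<\theta_c+\varepsilon$.* Since $\omega_c>k-1$, at least $k$ points exceed $\theta_c$. Since $\omega_c<k$, fewer than $k$ points are at least $\theta_c+\varepsilon$.

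Suppose that every $\beta_c$ is 0 or 1. Append to $u$ the least $c$ with $\beta_c=1$, or append $0$ if there is none. The new word has load at most $\tau_s$. In the first case this is (a). In the second, (b) gives
$$g_{u0}[X]<\tau_{s-1}-\tfrac{N}{N+1}\tau_{s-1}<\tau_s.$$

**Reading.** Let $v$ be the final word. Let $h_{v,c}$ equal $(M+1)^j$ on the $j$-th component of $[0,1]\setminus G_{v,c}$, and interpolate linearly across the gaps. Layer $2r-1$ pools $h_{v,c}[X]$ for $c=1,\dots,N$.

**Continuity.** The even layers are given by continuous formulas. So far, an odd layer has been specified only when the list $\beta$ of all earlier values $\beta_c$ is a binary vector $e$. Call the resulting encoder $\phi^e(x)$. In general, use
$$\sum_e\Big(\prod_{i:e_i=1}\beta_i\prod_{i:e_i=0}(1-\beta_i)\Big)\phi^e(x).$$
This is continuous in $x$ and in the earlier sums, and it equals $\phi^e$ at $\beta=e$.

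**Equal transcripts.** Suppose $X$ and $Y$ have the same transcript. Then they have the same values $\theta_c$ and $\beta_c$ at every stage. If one of the $\beta_c$ is fractional, (c) gives $|X_{(k)}-Y_{(k)}|<\varepsilon$.

Otherwise both inputs reach the same word $v$, and each has at most $\lceil N/2\rceil-1$ points in $\bigcup_cG_{v,c}$. Together they have at most $N-1$ such points, so some $G_{v,c}$ avoids both inputs. The base-$(M+1)$ digits of $h_{v,c}[X]=h_{v,c}[Y]$ are the numbers of points in the components of $[0,1]\setminus G_{v,c}$. Hence $X_{(k)}$ and $Y_{(k)}$ lie in the same component and differ by less than $2\varepsilon$.

**Decoder.** The attainable transcripts form a compact set $Z$. For each $z\in Z$, choose an input $X^z$ with transcript $z$. The inputs with $|X_{(k)}-X^z_{(k)}|\ge2\varepsilon$ form a compact set, and none has transcript $z$. Their transcripts therefore avoid a neighborhood $U_z$ of $z$. Take a finite partition of unity $(\lambda_z)$ on $Z$ subordinate to these neighborhoods. Then $\rho=\sum_z\lambda_zX^z_{(k)}$ has error less than $2\varepsilon$ on every input. Extend $\rho$ continuously from $Z$ by Tietze's theorem. ∎

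## B Proof of Theorem 3

We first describe the flexible part of the input. We then prove three lemmas on sums along a continuous curve, and finally construct the two inputs.

### B.1 Multisets of Roots

Let $S^n$ be the unit sphere in the space of real polynomials of degree at most $n$. For a nonempty compact $F=-F\subseteq S^n$, the *genus* $\gamma(F)$ is the least $g$ for which there is a continuous odd map $F\to\mathbb R^g\setminus\{0\}$. Thus every continuous odd map from $F$ to a vector space of dimension less than $\gamma(F)$ has a zero. The Borsuk–Ulam theorem says that $\gamma(S^n)=n+1$.

The next lemma is a known argument (compare [9, 7]), which we include for completeness.

**Lemma 5.** *If $T:F\to\mathbb R^d$ is continuous and even, then some fiber of $T$ has genus at least $\gamma(F)/(d+1)$.*

*Proof.* Let $g$ be the largest genus of a fiber. For each $y\in T(F)$, take a continuous odd map $T^{-1}(y)\to\mathbb R^g\setminus\{0\}$. Extend it to $F$ by Tietze's theorem, and let $h_y$ be the odd part of the extension. By compactness, $y$ has a neighborhood $U_y$ such that $h_y$ has no zero on $T^{-1}(U_y)$.

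The set $T(F)$ has covering dimension at most $d$. So the cover $(U_y)$ has a finite open refinement consisting of families $\mathcal V_0,\dots,\mathcal V_d$, each made of pairwise disjoint sets [15, Lemma 2.4]. Take a subordinate partition of unity $(\lambda_V)$, and put $h_V=h_y$ for some $U_y\supseteq V$. The maps
$$H_j(p)=\sum_{V\in\mathcal V_j}\lambda_V(T(p))\,h_V(p),\qquad j=0,\dots,d,$$
are continuous and odd. At any $p$, each sum has at most one nonzero term, and some sum has one. Hence $\gamma(F)\le(d+1)g$. ∎

Each $p\in S^n$ has $n$ roots on the Riemann sphere, if $\infty$ is counted $n-\deg p$ times. Let $R(p)$ be the multiset of their images under $\zeta\mapsto\min(|\zeta|,1)$.

Let $\nu_p$ be the signed measure of the jumps of the step function that equals $\operatorname{sign}p$ on $(0,1)$, away from the roots, and vanishes outside $[0,1]$. It has mass $\pm1$ at $0$ and at $1$, mass $\pm2$ at each sign change of $p$ in $(0,1)$, and total mass zero.

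We use four properties.

**(R1)** $R(-p)=R(p)$ and $\nu_{-p}=-\nu_p$. Both $f[R(p)]$ and $f[\nu_p]$ are jointly continuous in $(f,p)\in C[0,1]\times S^n$.

For $R(p)$, this is the continuous dependence of the roots on the coefficients. Roots at infinity are handled by a Möbius change of variable. For $\nu_p$ and $f\in C^1$, we have $f[\nu_p]=-\int_0^1f'\operatorname{sign}p$, which is continuous in $p$ by dominated convergence. The general case follows from $|f[\nu_p]|\le(2n+2)\|f\|_\infty$.

**(R2)** For a multiset $Q$ in $[0,1]$, let $\operatorname{rem}_Q(p)\in\mathbb R^{|Q|}$ be the remainder of $p$ modulo $\prod_{x\in Q}(t-x)$. It is linear in $p$. If it vanishes, then $Q\le R(p)$.

**(R3)** $2R(p)+\delta_0+\delta_1\pm\nu_p\ge0$.

**(R4)** If $x\in(0,1)$ is not a root of $p$, then $\nu_p((x,1])=-\operatorname{sign}p(x)$.

### B.2 Sums Along a Curve

For a continuous $\Psi:[0,1]\to\mathbb R^w$, a *chord* is a vector $\Psi(x)-\Psi(y)$. Let $D(\Psi)$ be the convex hull of the chords. It is compact and symmetric about the origin.

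The first lemma realizes any point of $D(\Psi)$ exactly by moving only $O(w)$ input points. It combines the halving argument of Hobby and Rice [16] with binary expansion, in the manner of [17, 18].

**Lemma 6.** *Every $v\in D(\Psi)$ equals $\Psi[P-Q]$ for some multisets with $|P|=|Q|=2w+1$.*

*Proof.* Let $E_m$ be the set of sums of $m$ chords. These sets are compact, and they increase with $m$ because $0$ is a chord. We first show that
$$\tfrac12E_m\subseteq E_{\lfloor(m+w)/2\rfloor}.\tag{2}$$
Given $y\in E_m$, concatenate translates of the $m$ corresponding arcs of $\Psi$. This gives a path $g:[0,m]\to\mathbb R^w$ with total increment $y$, whose increment over any subinterval of $[j-1,j]$ is a chord. For a unit vector $u\in\mathbb R^{w+1}$, put $t_0=0$ and $t_i=m(u_1^2+\dots+u_i^2)$. The map
$$u\mapsto\sum_{i=1}^{w+1}\operatorname{sign}(u_i)\,\big(g(t_i)-g(t_{i-1})\big)\in\mathbb R^w$$
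is continuous and odd, so it has a zero. At a zero, the positive intervals and the negative intervals each have total increment $y/2$. Cutting also at the integers leaves at most $m+w$ pieces. One of the two signs has at most half of them, which proves (2).

By Carathéodory's theorem, $v$ is a combination of $w+1$ chords with coefficients in $[0,1]$. Expanding the coefficients in binary gives $v=\sum_{j\ge1}2^{-j}v_j$ with $v_j\in E_{w+1}$. By (2), each map $y\mapsto(y+v_j)/2$ sends $E_{2w+1}$ into itself. Every partial sum of the series is obtained from $0$ by such maps. Since $E_{2w+1}$ is closed, it contains $v$. ∎

The second lemma answers adaptive queries without committing to one block of points.

**Lemma 7.** *Let $A_1,\dots,A_K$ be multisets of size $a$, and let $W\ge1$ and $w\le W$ be integers. Continuous functions $f_1,\dots,f_w:[0,1]\to\mathbb R$ are presented one at a time, and each may depend on the earlier replies. One can reply to each $f_j$ with a number $\alpha_j$ so that, with $\Psi=(f_1,\dots,f_w)$ and $\alpha=(\alpha_1,\dots,\alpha_w)$,*
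$$\alpha-\Psi[A_i]\in D(\Psi)$$
*for at least $K/((a+2)W)^w$ indices $i$.*

*Proof.* Write $\Psi_j=(f_1,\dots,f_j)$ and $D_j=D(\Psi_j)$. We maintain a set $I_j$ of at least $K/((a+2)W)^j$ indices for which
$$(\alpha_1,\dots,\alpha_j)-\Psi_j[A_i]\in\tfrac jWD_j.$$
For $j=0$ the condition is empty.

When $f_{j+1}$ arrives, note that $D_{j+1}$ projects onto $D_j$. So for each $i\in I_j$ there is a number $\xi_i$ with
$$(\alpha_1,\dots,\alpha_j,\xi_i)-\Psi_{j+1}[A_i]\in\tfrac jWD_{j+1}.$$
Subtract two of these relations and use $\Psi_{j+1}[A_i-A_{i'}]\in aD_{j+1}$. This gives $(0,\dots,0,\xi_i-\xi_{i'})\in(a+2)D_{j+1}$.

Let $[-h,h]$ be the intersection of $D_{j+1}$ with the last coordinate axis. All the $\xi_i$ lie in an interval of length $(a+2)h$. Cover it by $(a+2)W$ closed intervals of length $h/W$, and choose one that contains $\xi_i$ for the most indices. Let $I_{j+1}$ consist of these indices, and let $\alpha_{j+1}$ be any point of the chosen interval. Replacing $\xi_i$ by $\alpha_{j+1}$ adds a vector of $\frac1WD_{j+1}$, so the condition is preserved. ∎

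The third lemma makes the sums of many blocks exactly equal. It rests on a volume version of the fact that a sum of arcs in independent directions is large (compare [19]).

**Lemma 8.** *Let $\Psi:[0,1]\to\mathbb R^w$ be continuous, and let $(A_i)_{i\in I}$ be finitely many multisets of size $a\ge1$. There are nodes $t_0<\dots<t_d$ with $d\le w$, a set $J\subseteq I$ with $|J|\ge|I|/(2(a+w))^w$, and multisets $(C_i)_{i\in J}$ such that:*

- *each $C_i$ consists of $d$ points, the $j$-th of which lies in $[t_{j-1},t_j]$;*
- *$\Psi[A_i+C_i]$ is the same for all $i\in J$.*

*Proof.* Let $d$ be the dimension of the affine hull of $\Psi([0,1])$. If $d=0$, take $J=I$ and all $C_i$ empty. Otherwise choose the nodes so that the simplex with vertices $\Psi(t_j)$ has maximal $d$-dimensional volume.

The multisets being compared have equal sizes, so we may change affine coordinates. Identify the affine hull with $\mathbb R^d$ so that $\Psi(t_j)=e_j$, where $e_0=0$ and $e_1,\dots,e_d$ is the standard basis. For $j\ge1$, replacing the vertex $e_j$ by $\Psi(x)$ multiplies the volume by the absolute value of the $j$-th coordinate of $\Psi(x)$. Hence $\Psi([0,1])\subseteq[-1,1]^d$.

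Consider the compact set
$$S=\Psi([t_0,t_1])+\dots+\Psi([t_{d-1},t_d]).$$
Parametrize the $j$-th arc by $g_j:[0,1]\to\mathbb R^d$, and extend it continuously to $\mathbb R$ by $g_j(s+1)=g_j(s)+e_j-e_{j-1}$. The map $(s_1,\dots,s_d)\mapsto\sum_jg_j(s_j)$ is a bounded continuous perturbation of the linear isomorphism $s\mapsto\sum_js_j(e_j-e_{j-1})$. By Brouwer's fixed point theorem it is onto. Its image lies in $S+\mathbb Z^d$, so $S+\mathbb Z^d=\mathbb R^d$ and $\operatorname{vol}S\ge1$.

All the translates $\Psi[A_i]+S$ lie in $[-(a+d),a+d]^d$. By comparing volumes, some point belongs to at least $|I|/(2(a+d))^d$ of them. Its representations give $J$ and the $C_i$. ∎

### B.3 Two Inputs with the Same Transcript

Fix an $(L,N)$-network with $L=2r$, and set
$$W=LN,\quad w=W-N,\quad n=4W(2N+1)^{r-1},\quad a=3n+3,\quad K=a^{3W-2}.$$
The hypothesis gives $\kappa\ge a$. Hence
$$m_1=k-3n-2\qquad\text{and}\qquad m_0=M-k-3n-1$$
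are both at least $1$. For $p\in S^n$, define
$$B(p)=3R(p)+m_0\delta_0+m_1\delta_1,$$
a multiset of size $M-a$. For $i=1,\dots,K$, let the block $A_i$ consist of $a$ points in the open cell $U_i=(\frac{i-1}K,\frac iK)$, spaced $\frac1{K(a+1)}$ apart. We run the strategy of Lemma 7 with these blocks.

**Step 1: fixing the sums, two layers at a time.** We construct compact symmetric sets $S^n=F_0\supseteq\dots\supseteq F_{r-1}$ and vectors $z_\ell,\alpha_\ell\in\mathbb R^N$. Write $\psi_\ell=\phi_\ell(\cdot,z_1,\dots,z_{\ell-1})$. We maintain
$$z_\ell=\psi_\ell[B(p)]+\alpha_\ell\qquad\text{for all }p\in F_s\text{ and }\ell\le2s.\tag{3}$$

At stage $s=1,\dots,r-1$, the function $\psi_{2s-1}$ is already determined. Present its $N$ coordinates to the strategy of Lemma 7, and let $\alpha_{2s-1}$ be the vector of replies. On $F_{s-1}$, define
$$y(p)=\psi_{2s-1}[B(p)]+\alpha_{2s-1},\qquad y'(p)=\phi_{2s}(\cdot,z_1,\dots,z_{2s-2},y(p))[B(p)].$$
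By (R1) and the joint continuity of $\phi_{2s}$, the map $(y,y')$ is continuous and even. Lemma 5 gives a fiber $F_s$ with $\gamma(F_s)\ge\gamma(F_{s-1})/(2N+1)$.

Let $z_{2s-1}$ be the value of $y$ on $F_s$. This determines $\psi_{2s}$. Only now present its coordinates to the strategy, obtaining $\alpha_{2s}$. Let $z_{2s}$ be $\alpha_{2s}$ plus the value of $y'$ on $F_s$. Then (3) holds.

After these stages, $F=F_{r-1}$ satisfies
$$\gamma(F)\ge\frac{n+1}{(2N+1)^{r-1}}>4W.$$
Finally, present $\psi_{L-1}$ to the strategy, obtaining $\alpha_{L-1}$. Put $\Psi=(\psi_1,\dots,\psi_{L-1})$ and $\alpha=(\alpha_1,\dots,\alpha_{L-1})\in\mathbb R^w$.

**Step 2: many blocks fit the replies exactly.** Apply Lemma 8 to the indices supplied by Lemma 7. Since $W\le a/12$, we have $(a+2)W\cdot2(a+w)\le a^3$. As $w\le W-1$, the resulting set $J$ has size
$$|J|\ge K/a^{3w}\ge a.$$
Fix $i_0\in J$. By Lemma 6, $\alpha-\Psi[A_{i_0}]=\Psi[P-Q_0]$ with $|P|=|Q_0|=2w+1$. Put $Q=Q_0+C_{i_0}$. Then, for every $i\in J$,
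$$\Psi[A_i+C_i+P-Q]=\alpha,\qquad |Q|=|C_i|+|P|\le3w+1.\tag{4}$$
The multisets $P$ and $Q$ do not depend on $i$.

**Step 3: choosing the polynomial.** For $p\in F$, put
$$z(p)=\Psi[B(p)]+\alpha\in\mathbb R^{(L-1)N},\qquad\chi_p=\phi_L(\cdot,z(p)).$$
By (3), the first $L-2$ blocks of $z(p)$ are $z_1,\dots,z_{L-2}$. The function $\chi_p$ depends continuously on $p$ in the supremum norm, and $\chi_{-p}=\chi_p$. Therefore
$$p\mapsto\big(\operatorname{rem}_Q(p),\ \Psi[\nu_p],\ \chi_p[\nu_p]\big)$$
is continuous and odd on $F$. Its target has dimension $|Q|+w+N\le3w+1+W<\gamma(F)$, so it has a zero. Fix such a zero $p$. By (R2), $Q\le R(p)$.

**Step 4: choosing the block.** The points of $R(p)$, the points of $P$ and the nodes of Lemma 8 number at most $n+3w+2<a$. So for some $i\in J$, the cell $U_i$ contains none of them. Define
$$X^\pm=B(p)+A_i+C_i+P-Q\pm\nu_p.$$
Both measures are nonnegative. Indeed, one copy of $R(p)$ in $B(p)$ covers $Q$, and by (R3) the other two copies and the endpoint masses cover $\pm\nu_p$. Both are integer valued, and by (4) they have total mass $M$. So they are valid inputs.

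By (4) and $\Psi[\nu_p]=0$, we have $\Psi[X^\pm]=z(p)$. By induction on $\ell\le L-1$, the network applies the encoder $\psi_\ell$ to both inputs and obtains the $\ell$-th block of $z(p)$. Its last encoder is therefore $\chi_p$ on both inputs, and
$$\chi_p[X^+]-\chi_p[X^-]=2\chi_p[\nu_p]=0.$$
Thus $X^+$ and $X^-$ have the same transcript.

**Step 5: the order statistics differ.** Inside $U_i$, both inputs consist of the same list of points, namely $A_i$ together with the points of $C_i$ in $U_i$. There is at most one point of the latter kind, because $U_i$ contains no node.

The polynomial $p$ has a constant sign $\sigma$ on $U_i$. The measure $3R(p)+C_i+P-Q$ is a multiset of size $3n$. By (R4), the number of points of $X^\pm$ to the right of $U_i$ is therefore $u\mp\sigma$, for some integer $u$ with $m_1\le u\le m_1+3n$. By the choice of $m_1$,
$$1\le k-u-1<k-u+1\le3n+3=a.$$
So $X^+_{(k)}$ and $X^-_{(k)}$ are, in some order, the $(k-u-1)$-th and the $(k-u+1)$-th largest entries of the common list. Any three consecutive entries of that list include two points of $A_i$. Hence
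$$|X^+_{(k)}-X^-_{(k)}|\ge\frac1{K(a+1)}\ge2a^{-3W}\ge2\kappa^{-6rN}.$$
The network gives the same output on both inputs, so it errs by at least half this amount on one of them. ∎

## C Proof of Theorem 4

**Upper bound.** Use Appendix A with $r=L$, and omit the even layers. A gated network can directly append the least $c\ge1$ with $b_c\le\tau_{s-1}/(N+1)$, or $0$ if there is none. The load bounds and the reading layer are unchanged. The decoder returns $X_{(k)}$ for any one input $X$ with the observed transcript. Thus $L$ layers suffice when $M<\lceil N/2\rceil(N+1)^{L-1}$, which holds for $N=\lfloor2M^{1/L}\rfloor+1\le3M^{1/L}$.

**Lower bound.** Suppose that $\kappa\ge12L(N+1)^L$. Follow Appendix B.3, now with $L$ of either parity and $n=4W(N+1)^{L-1}$. Again $\kappa\ge a$.

In Step 1, treat the layers $\ell=1,\dots,L-1$ one at a time. Obtain $\alpha_\ell$ from Lemma 7. Apply Lemma 5 to the continuous even map $p\mapsto\psi_\ell[B(p)]+\alpha_\ell$, and let $z_\ell$ be its value on the chosen fiber. Each layer divides the genus by at most $N+1$, so the final set $F$ has $\gamma(F)>4W$.

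Now $z(p)$ is constant on $F$, so $\chi_p$ does not depend on $p$. Steps 2–5 then use only continuity in $x$, and they give error at least $\kappa^{-3LN}$. For $L=1$, the map $\Psi$ takes values in $\mathbb R^0$ and Lemmas 6–8 hold trivially.

Hence any sufficient width satisfies $\kappa<12L(N+1)^L\le(24N)^L$. ∎
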